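# On the Width of Cycles in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baier, Dubslaff, Hermanns and Käfer interpret a cyclic Bayesian network by unfolding it along a cutset $C$. They prove that the resulting limit average is computed by a Markov chain on the assignments of $C$, which has $q^{|C|}$ states for variables with $q$ values. We lower the exponent to a width $\kappa\le|C|$ that is computable in polynomial time. For every graph and cutset, $q^\kappa$ states suffice to reproduce the unfolding, and $(q-1)^\kappa$ are necessary for almost all probability tables. For smooth networks, the limit alone is governed by a second width $\rho\le\kappa$: it comes from independent chains with at most $q^\rho$ states, and its degree as a rational function of the tables is $\Theta(q^\rho)$. Finally, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, we characterize the classes of bounded in-degree on which exact inference for smooth networks takes polynomial time.

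## 1 Introduction

A Bayesian network (BN) describes a joint distribution by a directed graph and one conditional probability table (CPT) per node. When the graph has cycles, the product of the tables need not be a distribution. Baier et al. [3] therefore choose a *cutset* $C$, a set of nodes meeting every cycle, and unfold the network into infinitely many levels joined at $C$. The meaning of the network is the limit, or the limit average, of the distributions on these levels. Their main theorem computes the limit average by a Markov chain whose states are the assignments of $C$.

Consider a server $X$ and clients $Y_1,\dots,Y_r$. Each client reacts to the load of the server, and that load depends on the clients and on its own previous value. If all react simultaneously, the cutset contains every node. With Boolean variables the chain of [3] then has $2^{r+1}$ states. Choosing the smaller cutset $\{X\}$ is no remedy, because it changes the semantics. We will see that four states suffice for the original cutset.

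In this paper, we determine how large such a chain has to be.

- First, we compute both limit semantics, for all tables and initial distributions, by a chain on only $\kappa\le|C|$ variables (Theorem 1). The exponent $\kappa$ is optimal for each individual graph and cutset (Theorem 2).
- Second, for smooth networks we find the exact exponent $\rho$ when only the limit is wanted (Theorem 3).
- Third, we account for the cost of building the chains and obtain a dichotomy for exact inference (Theorem 4).

All upper bounds hold in the Boolean setting of [3]. The lower bounds that hold for *every* graph need larger domains. For Boolean variables we prove exact optimality on all symmetric graphs and for all minimum cutsets, and we show that some restriction is needed for our rank bound. Proofs are in the appendix.

### 1.1 Notation

Let $G=\langle V,E\rangle$ be a directed graph with $n$ nodes, possibly with loops. Each node is a variable over a domain of size $q\ge2$, and $\mathit{Asg}(U)$ is the set of assignments to $U$. Distributions are row vectors. For a stochastic matrix $Q$ and a distribution $\lambda$, we write $\mathrm{lrf}^{\lambda}_Q$ for the Cesàro limit of $\lambda Q^t$, which always exists.

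A *generalized BN* (GBN) $\mathcal B$ consists of $G$ and a CPT for each node. It is *smooth* if all CPT entries are positive. Cutsets consist of nodes that have parents. In [3], the parentless nodes may have an arbitrary joint distribution. We factor it by the chain rule and add the necessary edges to $G$. This changes neither the cycles nor the semantics, and all widths refer to the resulting graph.

The *parameters* of $\mathcal B$ are its CPT entries, with one entry omitted from each row. "Almost all" refers to Lebesgue measure on the parameters.

The *family* of a node consists of the node and its parents. The *moral graph* of an acyclic graph joins two distinct nodes if they lie in a common family.

## 2 Unfoldings and Their Width

We first recall the semantics of [3] in a convenient form.

**Definition 1 (Unfolding).** The *unfolding* of $G$ along a cutset $C$ has node set $V\times\mathbb Z$. An edge $u\to v$ of $G$ gives edges $(u,t-1)\to(v,t)$ if $v\in C$, and edges $(u,t)\to(v,t)$ otherwise. We call $V_t=V\times\{t\}$ *level* $t$ and put $C_t=C\times\{t\}$. The shift of a set $S$ by $t$ levels is $S+t$.

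The unfolding is acyclic. Draw $C_0$ from a distribution $\gamma_0$, and draw the other nodes at levels $\ge0$ from their CPTs. Let $\gamma_t$ and $\mu_t$ be the distributions of $C_t$ and $V_t$. Then

$$\gamma_{t+1}=\gamma_t\mathbf P,\qquad \mu_t=\gamma_t\mathbf E,$$

where $\mathbf P$ is the cutset Markov chain of [3] and $\mathbf E$ is the matrix of their map $\mathit{Extend}$. Since $\gamma_t$ is a marginal of $\mu_t$, the semantics $\mathit{Lim}(\mathcal B,C,\gamma_0)$ and $\mathit{LimAvg}(\mathcal B,C,\gamma_0)$ are the limit and the Cesàro limit of $(\mu_t)$. Theorem 1 of [3] states that

$$\mathit{LimAvg}(\mathcal B,C,\gamma_0)=\mathrm{lrf}^{\gamma_0}_{\mathbf P}\,\mathbf E .$$

The *core* $K$ of $G$ is the set of nodes that lie on a cycle or have a directed path to one. Parents of core nodes belong to the core. Let $H$ be the moral graph of the part of the unfolding induced by $K\times\mathbb Z$.

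**Definition 2 (Width).** For $u,v\in K$, let $m(u,v)$ be the largest $j$ such that $(u,0)$ and $(v,j)$ are equal or adjacent in $H$. Put $m(u,v)=-\infty$ if there is no such $j$. The *width* of $(G,C)$ is

$$\kappa=\max_{\sigma}\sum_{u\in K}m(u,\sigma u),$$

where $\sigma$ ranges over the permutations of $K$.

The finite weights lie in $\{-1,0,1\}$, and $m(u,v)=1$ holds exactly when $u\to v$ and $v\in C$. Hence $0\le\kappa\le|C|$.

**Lemma 1 (Separator and strands).** *In polynomial time one can compute $\kappa$ and integers $0\le\alpha(v)\le\beta(v)<2n$, for $v\in K$, such that the partition*

$$L=\{(v,t):t\le\alpha(v)\},\quad S=\{(v,t):\alpha(v)<t\le\beta(v)\},\quad R=\{(v,t):t>\beta(v)\}$$

*of $H$ has the following properties.*

1. *We have $|S|=\kappa$, and no edge joins $L$ and $R$.*
2. *There are $\kappa$ disjoint two-way infinite paths in $H$, called* strands, *along which the level runs from $-\infty$ to $+\infty$, not necessarily monotonically. The shift permutes them. Each runs in $L$, passes one node of $S$, and continues in $R$.*
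3. *Every connected component $H_j$ of $H$ contains a strand and is invariant under a shift by some $g_j$ with $1\le g_j\le n$. The components and the $g_j$ can be determined in polynomial time.*

**Example 1.** In the server network, every edge is incident with $X$. A permutation can therefore use at most two weights equal to $1$, and exchanging $X$ and $Y_1$ does so. Thus $\kappa=2$. Two consecutive copies of $X$ form a separator.

## 3 Reduced Markov Chain Semantics

We use the assignments of $S$ as states. Nodes of $S$ may have ancestors in $R$, so the transition probabilities need a normalization.

Call the CPT factor of a node of $H$ *late* if its family avoids $L$. Let $\Phi(s,x)$ be the product of the late factors up to level $3n$, where $s\in\mathit{Asg}(S)$ and $x$ assigns the nodes of $R$ up to that level. Put $h(s)=\sum_x\Phi(s,x)$.

**Definition 3 (Reduced chain).** The state space is $\Sigma=\{s:h(s)>0\}$. Given $s\in\Sigma$, draw $x$ with probability $\Phi(s,x)/h(s)$. Then draw the non-core nodes of $V_{3n}$ and their non-core ancestors from their CPTs. Let $Q(s,\cdot)$ and $O(s,\cdot)$ be the resulting distributions of $S+1$ and $V_{3n}$. For $c\in\mathit{Asg}(C)$, let $A(c,\cdot)$ be the distribution of $S$ in the unfolding started at $c$.

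**Theorem 1.** *For every GBN $\mathcal B$ and cutset $C$, the pair $\langle\Sigma,Q\rangle$ is a Markov chain with at most $q^\kappa$ states. For all $\gamma_0$ and $t\ge0$,*

$$\mu_{t+3n}=\gamma_0AQ^tO .$$

*In particular,*

$$\mathit{LimAvg}(\mathcal B,C,\gamma_0)=\mathrm{lrf}^{\gamma_0A}_Q\,O,$$

*and $\mathit{Lim}(\mathcal B,C,\gamma_0)$ is defined if and only if $\gamma_0AQ^t$ converges.*

### 3.1 Optimality

A smaller chain might use states that are not assignments at all. To cover this, define a *linear representation of dimension $N$* to consist of real matrices $A',Q',O'$, with $Q'$ of size $N\times N$, and a lag $\ell$ such that $\mu_{t+\ell}=\gamma_0A'Q'^{\,t}O'$ for all $\gamma_0$ and $t\ge0$. These data may depend on $\mathcal B$ in any way.

Let $w$ be the largest number of cutset nodes covered by node-disjoint directed cycles of $G$. Such cycles define a permutation, so $w\le\kappa$.

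**Theorem 2.** *For every graph $G$, cutset $C$ and $q\ge2$, and for almost all CPTs, every linear representation has dimension at least*

$$\max\{(q-1)^\kappa,\ q^w\}.$$

For each fixed pair $(G,C)$, the smallest chain thus has $(1-O(1/q))\,q^\kappa$ states for almost all CPTs. For $q=3$ it has between $2^\kappa$ and $3^\kappa$. In two natural cases the bound is exact for all $q$.

**Corollary 1.** *Suppose that the edge relation of $G$ is symmetric, or that $C$ is a cutset of minimum cardinality. For every $q\ge2$ and almost all CPTs, the least dimension of a linear representation is exactly $q^\kappa$. In the second case, $\kappa=|C|$.*

So the Boolean server network needs exactly four states, while the chain of [3] is already optimal for minimum cutsets. In general, the directed cycles do not determine the answer.

**Example 2 (Delay line).** Let $X$ have a loop, and add the edges $Z_0\to Z_1\to\dots\to Z_r\to X$ and $Z_0\to X$. Take $C=\{X,Z_1,\dots,Z_r\}$. The loop is the only cycle, so $w=1$. However, $Z_r$ and $Z_0$ share a child, so $m(Z_r,Z_0)=0$. Fixing $X$ and permuting the $Z_i$ cyclically gives $\kappa=r+1$.

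**Example 3 (Two values versus three).** Take a directed cycle $Y_0,\dots,Y_{2r}$ and, for $1\le i\le r$, edges $Z_i\to Z_i'\to Y_{2i-1}$ and $Z_i\to Y_{2i}$. Let $C=\{Y_0,Z_1',\dots,Z_r'\}$. The permutation with cycles $(Z_i\ Z_i'\ Y_{2i-1})$ shows $\kappa\ge r$. For $q=3$, dimension at least $2^r$ is therefore necessary for almost all CPTs.

For $q=2$, condition on $Y_0$ and all $Z_i,Z_i'$ in one level. The probability $p_j$ that $Y_j$ is true satisfies $p_j=a_j+b_jp_{j-1}$, where $a_j,b_j$ depend only on the other parent of $Y_j$. Hence $p_{2r}$ is a sum of $2r+1$ products of one-variable functions. Applying the CPTs of the next cutset level and summing over the $Z_i$ expresses $\mathbf P$ as a sum of $2r+2$ matrices of rank at most one. A rank factorization of $\mathbf P$ gives a linear representation of dimension at most $2r+2$. Thus the base $q-1$ in Theorem 2 cannot be replaced by $q$.

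## 4 Smooth Networks

For a smooth GBN, $\mathbf P$ is positive. The limit then exists and does not depend on $\gamma_0$, as observed in [3]. We denote it by $\mu$. Theorem 2 concerns the whole sequence $(\mu_t)$, so we now ask what is needed for $\mu$ alone.

### 4.1 Factorization and Degree

**Definition 4 (Connected width).** Put $S_j=S\cap H_j$. The *connected width* is $\rho=\max_j|S_j|$, with $\rho=0$ if the core is empty.

By Lemma 1, $|S_j|$ is the maximum number of disjoint paths from level $-\infty$ to level $+\infty$ in $H_j$. So $\rho$ does not depend on the choice of $S$.

For a partial assignment $e$ of $V$, the probability $\mu(e)$ is a rational function of the parameters. Its *degree* is the larger of the degrees of its numerator and denominator in lowest terms.

**Theorem 3.**

1. *For every smooth GBN, $\mu=\bigl(\bigotimes_j\pi_j\bigr)O$, where $\pi_j$ is the unique stationary distribution of a Markov chain on $\mathit{Asg}(S_j)$. There are at most $\kappa$ such chains, each with at most $q^\rho$ states.*
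2. *For every fixed cyclic graph $G$ and cutset $C$, the largest degree of a function $\mu(e)$ is $\Theta(q^\rho)$ as $q\to\infty$.*

The second part is an unconditional lower bound for the limit itself. Suppose that $\mu(e)$ is a linear combination of the solution of a nonsingular linear system with $N$ unknowns, and that all coefficients are polynomials of degree at most $d$ in the parameters. By Cramer's rule, $\mu(e)$ has degree at most $d(N+1)$. Hence every such construction with $d$ independent of $q$, like that of [3], needs $\Omega(q^\rho)$ unknowns.

### 4.2 Complexity of Inference

Even a small chain can have transition probabilities that are hard to compute. One parameter controls both costs.

**Definition 5 (Unfolded treewidth).** Let $M$ be the moral graph of the part of the unfolding consisting of $V_0$ and its ancestors. Let $M_T$ be its subgraph induced by the levels $\ge-T$. We put $\mathrm{tw}(G,C)=\sup_T\mathrm{tw}(M_T)$.

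Taking pairs of consecutive levels as bags shows $\mathrm{tw}(G,C)<2n$. *Limit inference* is the problem of computing $\mu(e)$ exactly, given a smooth GBN with explicit rational CPTs, a cutset and a partial assignment $e$. The domain size is part of the input.

**Theorem 4.**

1. *Let $k=\mathrm{tw}(G,C)$. Then $\rho\le k+1$, and limit inference takes time $q^{O(k+1)}$ times a polynomial in the input size.*
2. *Assume $\mathrm{FPT}\neq\mathrm W[1]$. Let $\mathcal K$ be a recursively enumerable class of pairs $(G,C)$ of bounded in-degree. Limit inference on $\mathcal K$ takes polynomial time if and only if $\mathrm{tw}(G,C)$ is bounded on $\mathcal K$.*

**Example 4.** Let $X_1,\dots,X_r$ have loops, and add the edges $X_i\to Y_i$ and a path $Y_1\to\dots\to Y_r$. Every cutset contains all $X_i$, so every cutset chain has at least $q^r$ states. For $C=\{X_1,\dots,X_r\}$, the unfolded treewidth is at most $2$ and inference is polynomial. In contrast, the delay lines of Example 2 have $\rho=r+1$ and form an intractable class. Yet these graphs have treewidth $2$ and a single directed cycle.

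### 4.3 Overview

The parameters satisfy $w\le\kappa\le|C|$ and $\rho\le\min\{\kappa,\mathrm{tw}(G,C)+1\}$. The following table shows that the gaps between $|C|$, $\kappa$, $\rho$ and $w$ are unbounded.

| Network | Cutset size | $w$ | $\kappa$ | $\rho$ |
|---|---|---|---|---|
| Server (Example 1) | $r+1$ | $2$ | $2$ | $2$ |
| Delay line (Example 2) | $r+1$ | $1$ | $r+1$ | $r+1$ |
| Loops feeding a path (Example 4) | $r$ | $r$ | $r$ | $1$ |
| Directed $r$-cycle with $C=V$ | $r$ | $r$ | $r$ | $1$ |

## 5 Related Work

The semantics and the cutset chain are due to Baier et al. [3]. Related equilibrium semantics were proposed by Kłopotek [9] and by Poole and Crowley [16]. An unfolding is a dynamic BN, and recent work on verifying dynamic BNs records the corresponding Markov chain on all assignments of a level [2].

The closest precursor of Theorem 1 is the use of *interfaces* for finite-horizon inference [13]. Bilmes and Bartels [5] observed that a separator of the moral graph spanning several levels can be smaller than the usual interfaces, and they search for the best one within a prescribed window; see also [4]. Minimum separators in finite networks can be found by flow methods [1]. The idea of using such a separator comes from this literature. Lemma 1 is a periodic min–max statement of the kind studied by Orlin [14] and in circuit retiming [12], and we prove it by classical assignment duality. The normalization in Definition 3 is a Doob transform. Our contribution is the exact representation of the limit semantics, the matching lower bounds for every graph, and the dichotomy.

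For deterministic networks under parallel update, Gadouleau [6] proved that the maximum number of periodic points is $q^w$, where $w$ counts the nodes covered by disjoint cycles. The term $q^w$ in Theorem 2 uses his copying construction. Example 2 shows that directed cycles no longer give the right exponent for stochastic tables. Perrotin and Sené [15] reduce deterministic block-sequential networks while preserving their limit dynamics.

For acyclic BNs, bounded treewidth gives efficient inference [10], and Kwisthout et al. [11] proved a conditional converse. The hardness part of Theorem 4 rests on results of Grohe, Schwentick and Segoufin [8] and Grohe [7]. Its algorithmic part uses a standard bramble argument [18].

## 6 Conclusion

The Markov chain behind the limit semantics can be built on $\kappa$ variables in place of $|C|$. For smooth networks it splits into chains on at most $\rho$ variables. Neither exponent can be lowered for any graph and cutset as the domain grows, and the unfolded treewidth marks the boundary of tractable inference. We have not determined the least dimension for Boolean networks with $w<\kappa$, where Example 3 shows that a different behavior occurs.

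## References

1. S. Acid, L. M. de Campos. An algorithm for finding minimum d-separating sets in belief networks. UAI, 1996.
2. R. Aghamov, C. Baier, J. Ouaknine, J. Piribauer, M. Vahanwala, I. Vialard. Temporal properties of conditional independence in dynamic Bayesian networks. arXiv:2511.10266.
3. C. Baier, C. Dubslaff, H. Hermanns, N. Käfer. On the foundations of cycles in Bayesian networks. *Principles of Systems Design*, 343–363, Springer, 2022. arXiv:2301.08608.
4. J. Bilmes. Dynamic graphical models. *IEEE Signal Processing Magazine* 27(6), 2010.
5. J. Bilmes, C. Bartels. On triangulating dynamic graphical models. UAI, 2003.
6. M. Gadouleau. Maximum rank and periodic rank of finite dynamical systems. arXiv:1512.01448.
7. M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54(1), 2007.
8. M. Grohe, T. Schwentick, L. Segoufin. When is the evaluation of conjunctive queries tractable? STOC, 2001.
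9. M. A. Kłopotek. Cyclic Bayesian network: Markov process approach. *Studia Informatica*, 2006.
10. D. Koller, N. Friedman. *Probabilistic Graphical Models*. MIT Press, 2009.
11. J. Kwisthout, H. Bodlaender, L. van der Gaag. The necessity of bounded treewidth for efficient inference in Bayesian networks. ECAI, 2010.
12. C. Leiserson, J. Saxe. Retiming synchronous circuitry. *Algorithmica* 6, 1991.
13. K. Murphy. *Dynamic Bayesian Networks: Representation, Inference and Learning*. PhD thesis, UC Berkeley, 2002.
14. J. Orlin. Maximum-throughput dynamic network flows. *Math. Programming* 27, 214–231, 1983.
15. P. Perrotin, S. Sené. Turning block-sequential automata networks into smaller parallel networks with isomorphic limit dynamics. arXiv:2304.13550.
16. D. Poole, M. Crowley. Cyclic causal models with discrete variables: Markov chain equilibrium semantics and sample ordering. IJCAI, 2013.
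17. N. Robertson, P. Seymour. Graph minors XIII: The disjoint paths problem. *J. Combin. Theory B* 63, 1995.
18. P. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B* 58, 1993.

## A Appendix

We use three elementary facts about $H$.

**(F1)** Every edge lies within a level or joins a node of $C_t$ to one of its parents at level $t-1$. This holds because all parents of a node lie on one level.

**(F2)** From every node of $H$ below level $t$, a directed path of core nodes leads to $C_t$. Indeed, every core node has a child in the core, and a directed path cannot stay on one level forever.

**(F3)** Let $s<t$. An edge with both ends at levels $\ge s$ and at least one end below level $t$ lies in the family of a core node in
$$(V_s\cup\dots\cup V_{t-1}\cup C_t)\setminus C_s .$$
For an edge between levels, this follows from (F1). An edge within level $j$ comes from the family of a node of $V_j\setminus C_j$ or of $C_{j+1}$.

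### A.1 Proof of Lemma 1

Compute an optimal permutation $\sigma$ by solving the assignment problem. Consider the difference constraints

$$\alpha(u')-\alpha(u)\le m(u,\sigma u)-m(u',\sigma u)$$

for all $u,u'$ with $m(u',\sigma u)$ finite. Their constraint graph has no negative cycle, since reassigning the images under $\sigma$ along such a cycle would increase the total weight. Each right-hand side is at least $-2$. Shortest paths and a translation therefore give an integer solution with $0\le\alpha\le2n-2$.

Put $\beta(\sigma u)=\alpha(u)+m(u,\sigma u)$. Then $\beta<2n$, and

$$\alpha(u)+m(u,v)\le\beta(v)\qquad\text{for all }u,v\in K .$$

This excludes edges between $L$ and $R$. Since $m(v,v)\ge0$, it also gives $\alpha\le\beta$. Moreover, $|S|=\sum_v(\beta(v)-\alpha(v))=\kappa$.

The map $(u,t)\mapsto(\sigma u,t+m(u,\sigma u))$ is a bijection of the nodes of $H$ that commutes with the shift. Each cycle of $\sigma$ has weight $j\ge0$, since otherwise we could replace it by fixed points. If $j>0$, the nodes above this cycle form exactly $j$ orbits, each a path from level $-\infty$ to level $+\infty$. These are the $\kappa$ strands. Each must meet $S$. Since they are disjoint and $|S|=\kappa$, each meets $S$ exactly once, and together they cover $S$. This proves statement 2.

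Every component of $H$ contains a lift of a directed cycle of $G$. This lift runs from $L$ to $R$, so the component meets $S$ and contains a strand. The shift thus permutes at most $\kappa\le n$ components, which gives the $g_j$.

To find the components, take a spanning tree in each component of the quotient of $H$ by the shift. Lift it to nodes $(v,o(v))$. Let $g$ be the gcd of the numbers $(t'-o(v))-(t-o(u))$ over the edges $\{(u,t),(v,t')\}$ above that quotient component. The shifted trees partition the nodes above it, and each edge joins two trees whose shifts differ by the corresponding number. So the components of $H$ above it are the classes of $t-o(v)$ modulo $g$. ∎

### A.2 Proof of Theorem 1

The core is closed under parents, so the joint distribution of its nodes at levels $0,\dots,3n$ is the product of their CPT factors and the core marginal of $\gamma_0$. Level $0$ of $H$ lies in $L$. Families are cliques, so a family that meets $L$ avoids $R$. Summing over the nodes of $L$ therefore gives

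$$\Pr(s,x)=\psi(s)\,\Phi(s,x)$$

for some function $\psi$. Hence $\Pr(s)=\psi(s)h(s)$. The distribution of $S$ is supported on $\Sigma$, and the conditional distribution of $x$ given $s$ is $\Phi(s,\cdot)/h(s)$, whatever $\gamma_0$ is.

The non-core nodes induce an acyclic subgraph of $G$, and their children are non-core. So the non-core nodes used in Definition 3, and their parents, lie at levels $\ge2n$. Their core parents thus lie in $R$. Also $S+1\subseteq S\cup R$. Consequently $Q$ and $O$ are well defined and give the conditional distributions of $S+1$ and $V_{3n}$ given $S$.

We check that $Q$ maps $\Sigma$ into $\Sigma$. Suppose $Q(s,s')>0$, and take a corresponding $x$ with $\Phi(s,x)>0$. Extend it to level $3n+1$ by values of positive conditional probability. Since $L\subseteq L+1$, the shift of a late factor is late. So all factors in the shifted copy of $\Phi$ are positive, and $h(s')>0$.

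Let $\lambda_t$ be the distribution of $S+t$. From level $t$ on, the process is the unfolding started with $\gamma_t$. Applying the above to it yields

$$\lambda_t=\gamma_tA,\qquad\lambda_{t+1}=\lambda_tQ,\qquad\mu_{t+3n}=\lambda_tO .$$

Both formulas of the theorem follow. If $\lambda_t$ converges, so does $\mu_t$. If $\mu_t$ converges, so do its marginal $\gamma_t$ and $\lambda_t=\gamma_tA$. ∎

### A.3 Verifier Networks

All three lower bounds use one construction. A *constraint system of period $p$* consists of

- a finite set $D$ of labels,
- constraints on the labels of single nodes of the unfolding, and on pairs of nodes lying in a common family, and
- a set of *stop labels*, possibly empty, for each cutset node of the unfolding.

All these data must be invariant under the shift by $p$.

For $0<\varepsilon\le1$, its *verifier* is the following GBN on $G$, with domain $\{\bot\}\cup(\mathbb Z_p\times D)$. With probability $1-\varepsilon$, a node $v$ outputs $\bot$. Otherwise it guesses a *clock* $\tau$ and a label $a$ uniformly and acts as the node $(v,\tau)$. It outputs $(\tau,a)$ if $a$ satisfies the constraint on that node and one of the following holds:

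1. $a$ is a stop label of $(v,\tau)$.
2. No parent has value $\bot$, all parents have the clock appropriate for a parent of $(v,\tau)$, and all pair constraints within the family hold.

Otherwise it outputs $\bot$. Any additional domain values are never output and are read as $\bot$. The CPT entries are affine functions of $\varepsilon$.

A node of the unfolding is *valid* if its value is not $\bot$ and its clock equals its level modulo $p$. If a valid node was drawn from its CPT and has no stop label, then its parents are valid and the pair constraints in its family hold. Backward induction with (F2) and (F3) gives the following.

**(V)** Let $H'$ be a union of components of $H$, and let the process start at or before level $s<t$. Suppose that the nodes of $H'\cap C_t$ are valid and that no valid node of $H'\cap(C_{s+1}\cup\dots\cup C_t)$ has a stop label. Then all nodes of $H'$ at levels $s,\dots,t-1$ are valid. Moreover, every edge of $H'$ with both ends at levels $\ge s$ and one end below level $t$ satisfies its constraint.

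### A.4 Proof of Theorem 2

A linear representation gives $\mathbf P^\ell\mathbf E=A'O'$. Marginalization is a right inverse of $\mathbf E$, so the dimension is at least $\operatorname{rank}\mathbf P^\ell$. The ranks of the powers of $\mathbf P$ are non-increasing and constant from the exponent $t=q^{|C|}$ on. The minors of $\mathbf P^t$ are polynomials in the parameters, and a nonzero polynomial is nonzero almost everywhere. For each of the two bounds it therefore suffices to find one choice of CPTs for which $\operatorname{rank}\mathbf P^t$ reaches it.

For $q^w$, take disjoint cycles covering $w$ cutset nodes and let every node on them copy its predecessor. Each step permutes the values of these $w$ nodes, so $\operatorname{rank}\mathbf P^t\ge q^w$.

For $(q-1)^\kappa$, use the verifier with $p=1$, $\varepsilon=1$, $|D|=q-1$ and no stop labels. Require equal labels at the ends of every strand edge. For $z\in D^\kappa$, let $f_z$ give label $z_i$ to all nodes of strand $i$ and a fixed label to all other nodes. Define

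$$F(z,z')=\Pr\bigl(\text{the core nodes of }C_t\text{ agree with }f_{z'}\ \big|\ C_0\text{ agrees with }f_z\bigr).$$

The matrix $F$ arises from $\mathbf P^t$ by selecting rows and summing columns. Its diagonal is positive, since all nodes may guess according to $f_z$.

Suppose $F(z,z')>0$. On strand $i$, take the subpath that ends at its first node of level $t$ and starts just after the last preceding node of negative level. By (F1), it leads from $C_0$ to $C_t$. By (V), all its edges satisfy their equality constraints. Thus $z_i=z_i'$ for all $i$. So $F$ is diagonal, and $\operatorname{rank}\mathbf P^t\ge(q-1)^\kappa$. ∎

### A.5 Proof of Corollary 1

By Theorems 1 and 2, it suffices to show $w\ge\kappa$.

Let $G$ be symmetric. The pairs $(u,\sigma u)$ of weight $1$ in an optimal permutation are at least $\kappa$ edges with distinct heads in $C$. They form disjoint directed paths and cycles. Keep the cycles. On each path, cover the heads by disjoint cycles of length two, using the first node as well if the number of heads is odd. Hence $w\ge\kappa$.

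Let $C$ have minimum cardinality. A set meeting all directed paths from $C_0$ to $C_1$ projects to a set meeting all cycles of $G$, so it has at least $|C|$ nodes. By Menger's theorem there are $|C|$ disjoint such paths. Their interior nodes lie in $V_0\setminus C_0$, so they project to disjoint cycles covering $C$. Hence $w=\kappa=|C|$. ∎

### A.6 Proof of Theorem 3

*Factorization.* Each family lies in one component of $H$. Thus $\Phi=\prod_j\Phi_j$ and $h=\prod_jh_j$, and all these factors are positive by smoothness. Let $Q_j(s,\cdot)$ be the distribution of $S_j+g_j$ under $\Phi_j(s,\cdot)/h_j(s)$. As in A.2, $Q_j$ advances the distribution of $S_j+t$ by $g_j$ levels whenever $g_j$ divides $t$.

We have $Q_j(s,s')>0$ whenever $s$ and $s'$ agree on the overlap of $S_j$ and $S_j+g_j$. Distant shifts of $S_j$ are disjoint, so some power of $Q_j$ is positive. Hence $Q_j$ converges from every start to a unique stationary distribution $\pi_j$.

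Start the unfolding from a Dirac distribution. The components of $H$ are then independent. Along the common multiples of the $g_j$ we obtain $\lambda_t\to\bigotimes_j\pi_j$, which proves statement 1.

*Upper bound on the degree.* Put $N_j(s,s')=h_j(s)Q_j(s,s')$. Both $N_j$ and $h_j$ have entries that are polynomials of degree $O(n^2)$ in the parameters. The vector $\nu_j(s)=\pi_j(s)/h_j(s)$ is the unique solution of

$$\sum_s\nu_j(s)N_j(s,s')=\nu_j(s')h_j(s')\quad\text{for all }s',\qquad\sum_s\nu_j(s)h_j(s)=1. \tag{1}$$

By Cramer's rule on a nonsingular square subsystem, its entries have numerators and a common denominator of degree $O(n^2q^\rho)$. Furthermore,

$$\mu(e)=\sum_{s\in\mathit{Asg}(S)}\Bigl(\prod_j\nu_j(s|_{S_j})\Bigr)\,h(s)\,O(s,e), \tag{2}$$

where $h(s)O(s,e)$ is a polynomial of degree $O(n^2)$. So $\mu(e)$ has degree $O(n^3q^\rho)$.

*Lower bound on the degree.* We construct an event that can occur only if a counter with $\rho$ digits has been verified through all its values.

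Let $H'$ be a component with $\rho$ strands. There is a finite connected subgraph $W$ of $H'$ that contains $H'\cap C_0$ and has no node of negative level. To see this, take any finite connected subgraph containing $H'\cap C_0$. Shift it by a multiple $t$ of the period of $H'$ so that all its levels are positive. It now contains $H'\cap C_t$, and by (F2) we can attach each node of $H'\cap C_0$ by a directed path.

Choose $p$ so that $W$ lies below level $p$ and every strand is invariant under the shift by $p$. This choice depends only on $(G,C)$. Let the *pivot* $x_i$ be the node of strand $i$ that follows its last node of negative level. Then $x_i\in C_0$, and from $x_i$ on the strand stays at levels $\ge0$.

For large $q$, put $b=\lfloor(q-1)/(p(\rho+1))\rfloor\ge2$. A label consists of a digit $d\in\{0,\dots,b-1\}$ and a carry $c\in\{1,\dots,\rho+1\}$, so the verifier needs at most $q$ values. Impose the following rules and their shifts by multiples of $p$.

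- Carries agree along the edges of $W$.
- Digits agree along the strands of $H'$, except on edges entering pivots or their shifts by multiples of $p$.
- If $x_i$ has label $(d,c)$, then $d=b-1$ for $i<c$, and $d<b-1$ for $i=c$.
- The predecessor of $x_i$ on its strand then has digit $0$ if $i<c$, digit $d+1$ if $i=c$, and digit $d$ if $i>c$.
- At nodes of $H'\cap C_0$, the stop labels are those with $c=\rho+1$.

These rules say that the number written in base $b$ on the pivots, least significant digit first, increases by one every $p$ levels towards the past. They are satisfied by the following *intended labelling*. For $k\in\mathbb Z$, the part of strand $i$ from $x_i-kp$ up to, but excluding, $x_i-(k-1)p$ carries the $i$-th digit of $k\bmod b^\rho$. The carry on $W-kp$ is the first position at which this number has a digit below $b-1$, or $\rho+1$ if there is none. All remaining digits and carries are fixed arbitrarily.

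Let $e$ be the event that the nodes of $H'\cap C_0$ are valid and have their intended labels. For $0<\varepsilon<1$, every state of the cutset chain of the verifier moves to the all-$\bot$ state with positive probability. So the stationary distribution is unique. Let $f(\varepsilon)$ be the probability of $e$ in the two-sided stationary process. We claim that

$$0<f(\varepsilon)\le\varepsilon^{\,b^\rho}. \tag{3}$$

For positivity, let the nodes of $H'$ in $C_0$ and at levels $-(b^\rho-1)p,\dots,-1$ guess the correct clocks and intended labels. The cutset nodes on the lowest of these levels have stop labels. The others have all their parents in this finite set. So $e$ occurs, whatever happened earlier.

For the upper bound, assume $e$. We show by induction on $k<b^\rho$ that the nodes of $H'\cap C_{-kp}$ are valid and have the intended carry. This holds for $k=0$. For $k\ge1$, none of the carries established so far equals $\rho+1$, so (V) applies with $s=-kp$ and $t=0$.

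Follow strand $i$ from $x_i-kp$ until it first reaches level $0$, at a node $y\in C_0$. This subpath stays at levels $\ge-kp$, so all its constraints hold. Read backwards, they determine its digits from the label of $y$ and the carries at the pivots $x_i-k'p$ with $0\le k'<k$. All of these are as intended, so the digit at $x_i-kp$ is as intended too. By (V), the carry is constant on $W-kp$, and the constraints on the pivots force its intended value. This completes the induction.

Thus $e$ requires the $b^\rho$ fixed nodes $x_1-kp$, $0\le k<b^\rho$, to make a guess. They do so independently with probability $\varepsilon$, which proves (3).

Finally, write $\mu(e)=F_1/F_2$ in lowest terms. Whenever $\mathbf P$ has a unique stationary distribution, this distribution is the vector of diagonal cofactors of $I-\mathbf P$ divided by their sum $\Delta$, and $\Delta\ne0$. This is the Markov chain tree formula. It follows that $F_2$ divides $\Delta$, and that $F_1/F_2=f(\varepsilon)$ at the parameters of the verifier, although these are not smooth. The parameters are affine in $\varepsilon$, and $F_2$ stays bounded as $\varepsilon\to0$. By (3), $F_1$ restricts to a nonzero polynomial in $\varepsilon$ that vanishes to order at least $b^\rho$ at $0$. Hence $\deg F_1\ge b^\rho=\Omega(q^\rho)$. ∎

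### A.7 Proof of Theorem 4

*Algorithm.* Let $M'$ be $M$ shifted by $3n$ levels. By (F2) and (F3), it contains all nodes of $H$ up to level $3n$ and all edges of $H$ with an end below that level. The graph $J=M'-L$ has $O(n^2)$ nodes. Let $J^+$ arise from $J$ by making each $S_j$ a clique. We claim that $\mathrm{tw}(J^+)\le k$.

For each $j$, take a finite connected subgraph of $H_j$ containing $H_j\cap C_0$. Shift it by multiples of $g_j$ to obtain $k+2$ disjoint copies at negative levels. They lie in $L$. By (F1), each copy meets all strands of $H_j$. From each strand take a finite subpath $P_i$ that ends in $S$ and meets all copies in its component.

Take a tree decomposition of width at most $k$ of a finite truncation of $M'$ containing $J$ and all these subgraphs. Fix $j$. The unions of one path $P_i$ in $H_j$ with one copy in $H_j$ are connected and intersect pairwise. By the Helly property for subtrees, some bag meets all these unions. This bag has at most $k+1$ nodes, so it misses one of the copies. It therefore meets every $P_i$ in $H_j$.

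In all bags, replace each node of each $P_i$ by the end of $P_i$ in $S$, and delete the remaining nodes of $L$. This corresponds to contractions and deletions, so it gives a tree decomposition of $J$ of width at most $k$. Each $S_j$ now lies in a bag. This proves the claim and also $\rho\le k+1$.

A tree decomposition of $J^+$ of width $O(k+1)$ can be found in time $2^{O(k)}\mathrm{poly}(n)$ [17]. With it, variable elimination [10] evaluates any sum of products of factors on cliques of $J^+$ in $q^{O(k+1)}\mathrm{poly}(n)$ arithmetic operations.

Each entry of $h_j$ and $N_j$ is such a sum with some variables fixed, and there are $O(nq^{2\rho})$ entries. We compute them and solve the systems (1). After expanding $h(s)O(s,e)$ into CPT factors, formula (2) is one more such sum, since $\nu_j$ is a factor on the clique $S_j$. By Cramer's rule, all bit lengths are polynomial in $q^\rho$ and the input size. This proves statement 1. Since $q$ is at most the input size, it also proves the "if" part of statement 2.

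*Hardness.* We use the following theorem [7, 8]. Let $\mathcal H$ be a recursively enumerable class of graphs of unbounded treewidth. Unless $\mathrm{FPT}=\mathrm W[1]$, there is no computable function $\varphi$ such that satisfiability of binary constraint satisfaction instances $I$ with constraint graph $\Gamma\in\mathcal H$ can be decided in time $\varphi(\Gamma)\,|I|^{O(1)}$.

Suppose that $\mathrm{tw}(G,C)$ is unbounded on $\mathcal K$, and let $d$ bound the in-degree. Call a node of $V_0$ a *sink* if it has no child in $V_0$. For $T\ge1$, let $M_T^-$ be $M_T$ without the sinks. The sinks are pairwise non-adjacent in $M_T$, and the neighbors of each form a clique of size at most $d$. Hence $\mathrm{tw}(M_T)\le\max\{\mathrm{tw}(M_T^-),d\}$. So the graphs $M_T^-$ form a recursively enumerable class of unbounded treewidth.

Take an instance with domain $D$ whose constraint graph $\Gamma$ lies in this class. By enumeration, find $(G,C)\in\mathcal K$ and $T$ with $M_T^-\cong\Gamma$. This takes time depending only on $\Gamma$. Place the constraints on the edges of $M_T^-$, make all labels at $C_{-T}$ stop labels, and repeat with period $p=T+2$. Form the verifier with $\varepsilon=1$. Let $e$ require clock $0$ and a fixed label $a_0$ at every sink.

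Every node of $M_T$ has a directed path to a sink that can meet $C_{-T}$ only at its start. Every edge of $M_T$ lies in the family of a node of $M_T\setminus C_{-T}$, and these nodes have all their parents in $M_T$. Thus $e$ occurs exactly when all nodes of $M_T$ guess their correct clocks, the sinks guess $a_0$, and the other labels form a solution. If there are $Z$ solutions, then $e$ has probability $Z\theta$, where $\theta=(p|D|)^{-|M_T|}$, whatever the values below level $-T$ are.

Mix every CPT row with the uniform distribution, giving the latter weight $\theta/(3|M_T|)$. The new network is smooth. The probability that some node of $M_T$ uses the uniform part is at most $\theta/3$, so

$$|\mu(e)-Z\theta|\le\theta/3 .$$

The instance is therefore satisfiable if and only if $\mu(e)>\theta/2$. The network has at most $n(1+p|D|)^{d+1}$ CPT entries, each with $O(|M_T|\log(p|D|))$ bits. A polynomial algorithm for limit inference on $\mathcal K$ would thus decide the instance in time $\varphi(\Gamma)\,|I|^{O(1)}$ for a computable $\varphi$, which implies $\mathrm{FPT}=\mathrm W[1]$. ∎
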